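# SHARP ACCELERATION THRESHOLD OF THE AOR-LIKE MATRIX SPLITTING METHOD FOR SYMMETRIC ABSOLUTE VALUE EQUATIONS OVER ORTHANTS, SECOND-ORDER CONES AND SEMIDEFINITE CONES

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the AOR-like matrix splitting iteration, with parameters $\omega$ and $r$, for $Ax-B|x|=b$. The absolute value is taken with respect to a product of half-lines, second-order cones and semidefinite cones. We assume that $B$ is scalar on each factor, and that $A-|B|$ and the splitting matrix $M$ are symmetric positive definite. For every ratio $r/\omega\in(0,2]$ we determine, up to absolute constants, the best worst-case rate attainable by tuning $\omega$ and the scale of $M$. For condition number $\kappa$, the number of steps per digit has order $\sqrt\kappa$ for every fixed ratio above $1$, order $\kappa^{3/4}$ at ratio $1$, and order $\kappa$ for every fixed ratio below $1$. The upper bounds are global and do not depend on the number or size of the cones. They rest on a new dimension-free trace inequality for the positive part of a Hermitian matrix. The lower bounds hold for every splitting of a single scalar equation.

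**Keywords** Generalized absolute value equations, matrix splitting, optimal parameters, semidefinite cone, trace inequality.

**MSC(2010)** 65F10, 65H10, 15A45, 90C33.

## 1. Introduction

This paper concerns the generalized absolute value equation (GAVE)

$$Ax-B|x|=b,\qquad A,B\in\mathbb R^{n\times n},\quad b\in\mathbb R^n.\tag{1.1}$$

Let $\mathcal C=\mathcal C_1\times\cdots\times\mathcal C_p\subset\mathbb R^n$, where each factor is a half-line, a second-order cone, or a cone of real or complex positive semidefinite matrices with the Frobenius norm. Let $x_+$ be the projection of $x$ onto $\mathcal C$, and put $x_-=(-x)_+$ and $|x|=x_++x_-$. For $\mathcal C=\mathbb R^n_+$ this is the componentwise absolute value, and [11] surveys the resulting problem.

Ke and Ma [13] introduced an SOR-like iteration for $B=I$. Its parameter was studied in [2,7], and a version for second-order cones appears in [12]. Momentum was added to splitting methods in [19]. Recently, Lin [14] combined a splitting $A=M-N$ with two parameters $\omega$ and $r$ to obtain an AOR-like method. The parameter domain in [14] comes from a norm test on a $3\times3$ comparison matrix, and the choice of optimal parameters is left open there. In particular, that analysis does not show what is gained by taking $r\ne\omega$.

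We answer this question under the following assumption.

**(H)** $B=\operatorname{diag}(\beta_1I,\dots,\beta_pI)$ conformally with $\mathcal C$, and $A-|B|$ and $M$ are symmetric positive definite, where $|B|=\operatorname{diag}(|\beta_i|I)$.

On the orthant, (H) allows any diagonal $B$. Put

$$m=\lambda_{\min}\big(M^{-1}(A-|B|)\big),\quad \ell=\lambda_{\max}\big(M^{-1}(A+|B|)\big),\quad \kappa=\frac{\ell}{m},\quad \theta=\frac r\omega-1 .$$

Fix $\theta\in(-1,1]$, and tune $\omega$ and the scale of $M$. We prove that the best worst-case convergence factor is $1-\Theta(1/\mathcal T)$, with absolute constants, where

$$\mathcal T(\theta,\kappa)=\begin{cases}\sqrt\kappa/\theta,&\kappa^{-1/4}\le\theta\le1,\\ \kappa^{3/4},&|\theta|\le\kappa^{-1/4},\\ |\theta|\kappa,&-1<\theta\le-\kappa^{-1/4}.\end{cases}\tag{1.2}$$

Thus $r=\omega$ is the exact threshold for square-root acceleration.

The closest earlier work is in optimization. After the auxiliary variables are eliminated, the method is Polyak's heavy ball [17] with a gradient correction of weight $\theta$. For weights near $1$, the order $\sqrt\kappa$ is known on all smooth strongly convex functions [15,18], and exact rate constants for weights above $1/2$ are given in [16]. We do not claim that order as new for such weights.

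For $\theta=0$ there is no acceleration on that class [6], even in one variable [4]. An $O(\kappa^{3/4})$ bound is proved in [9] for functions with a Lipschitz Hessian, with parameters that depend on the initial error. Randomized schedules are treated in [8]. Our parameters are constant and independent of the initial vectors, and the potential of (1.1) has a discontinuous Hessian.

The main difficulty is to control the energy that this discontinuity feeds into the iteration. On the orthant one can follow the sign changes of each coordinate. On a semidefinite cone the eigenvectors move, so no fixed coordinates are available. We instead count the complex zeros of a determinant and obtain a trace inequality that is independent of the matrix size.

Section 2 proves the trace inequality, the convergence conditions and (1.2). Section 3 gives applications, and Section 4 concludes.

**Notations.** The letters $c,C$ denote positive absolute constants that may change from line to line. Hermitian matrices carry the inner product $\operatorname{tr}XY$, the Frobenius norm and the semidefinite order $\preceq$. The function $\varphi(X)=\frac12\|X_+\|^2$ is convex with gradient $X_+$, and

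$$\|X_+-Y_+\|^2\le\langle X_+-Y_+,X-Y\rangle .\tag{1.3}$$

For a differentiable convex function $f$ and a sequence $x_k$, put

$$h_k=\langle\nabla f(x_k)-\nabla f(x_{k-1}),x_k-x_{k-1}\rangle,$$
$$\tau_k=f(x_k)-f(x_{k-1})-\tfrac12\langle\nabla f(x_k)+\nabla f(x_{k-1}),x_k-x_{k-1}\rangle .$$

The quantity $\tau_k$ is the error of the trapezoidal rule. It vanishes for quadratics, and $|\tau_k|\le h_k/2$. The $L^2$ norm of a periodic function is taken over one period.

## 2. Main results

**Method 2.1** (AOR-like matrix splitting iteration [14]). Let $A=M-N$ with $M$ nonsingular, and let $\omega,r>0$. From arbitrary $x_0,z_0,y_0\in\mathbb R^n$, compute

$$\begin{cases}x_{k+1}=(1-\omega)x_k+\omega M^{-1}(z_k+By_k+b),\\ z_{k+1}=rNx_{k+1}+(\omega-r)Nx_k+(1-\omega)z_k,\\ y_{k+1}=r|x_{k+1}|+(\omega-r)|x_k|+(1-\omega)y_k.\end{cases}$$

The case $r=\omega$ is the SOR-like matrix splitting method. Denote

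$$\delta=\omega(2-r),\quad s=\omega^2\ell,\quad \mu=\omega^2m,\quad g_k=\omega^2M^{-1}(Ax_k-B|x_k|-b).$$

**Lemma 2.1.** *For $k\ge1$ the iterates satisfy*

$$x_{k+1}-2x_k+x_{k-1}=-\delta(x_k-x_{k-1})-g_k-\theta(g_k-g_{k-1}).\tag{2.1}$$

*Every pair $(x_0,x_1)$ arises from some initial vectors.*

**Proof.** Put $p_k=M^{-1}(z_k+By_k+b)$. Then $\omega p_k=x_{k+1}-(1-\omega)x_k$ and

$$p_k=(1-\omega)p_{k-1}+r(x_k-\omega^{-2}g_k)+(\omega-r)(x_{k-1}-\omega^{-2}g_{k-1}).$$

Eliminating $p_k$ and $p_{k-1}$ gives (2.1). The choice of $z_0$ makes $x_1$ arbitrary. □

The next two lemmas prepare the trace inequality. Let

$$D(Y,X)=\varphi(Y)-\varphi(X)-\langle X_+,Y-X\rangle,\qquad S(X,V)=D(X+V,X)+D(X-V,X).$$

We use the main theorem of Heinävaara [10] for the function $t_+^2$. It states that for Hermitian $X,V$ there is a positive measure $\pi$ on $\mathbb R^2$ such that

$$\varphi(X+tV)=\int\tfrac12(\alpha+t\beta)_+^2\,d\pi(\alpha,\beta)\quad\text{for all real }t.\tag{2.2}$$

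**Lemma 2.2.** *For Hermitian $X,Y,V$ and $0<\varepsilon\le1$:*

(1) $D(Y+V,X)\le2D(Y,X)+\|V\|^2$;

(2) $|\langle Y_+-X_+,V\rangle|\le4\varepsilon S(X,V)+\|Y-X\|^2/\varepsilon$.

**Proof.** The function $G=D(\cdot,X)$ is nonnegative and has a $1$-Lipschitz gradient. Hence $\|\nabla G\|^2\le2G$, and its quadratic upper bound gives (1).

For scalars, $S(\alpha,\beta)=\frac12(|\beta|+\alpha)_+^2$ if $\alpha\le0$, and $\beta^2/2\le S(\alpha,\beta)\le\beta^2$ if $\alpha>0$. Thus $S(X,\varepsilon V)\le2\varepsilon^2S(X,V)$ holds for scalars, and by (2.2) for matrices. Convexity and (1) now give

$$\varepsilon\langle Y_+-X_+,V\rangle\le D(Y+\varepsilon V,X)-D(Y,X)\le4\varepsilon^2S(X,V)+\|Y-X\|^2.$$

The same bound holds with $-V$ in place of $V$. □

**Lemma 2.3.** *Let $\Delta=2\pi/L$ and $\Lambda=\Delta\mathbb Z$. Let*

$$Y(t)=\sum_{\zeta\in\Lambda,\ |\zeta|\le1/4}Y_\zeta e^{i\zeta t}$$

*be a $d\times d$ matrix function that is Hermitian for real $t$. Suppose that*

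$$\|\ddot Y\|_{L^2}\le J,\qquad\|Y_+(\cdot+u)-Y_+\|_{L^2}\le|u|H+J\quad(u\in\mathbb R).\tag{2.3}$$

*For $y,\eta>0$, let $n(y,\eta)$ count the zeros of $\det(Y(t)+iyI)$ with $|\operatorname{Im}t|\le\eta$, modulo $L$ and with multiplicity. Then, for $0<\varepsilon\le1$,*

$$\int_0^\infty y\,n(y,\eta)\,dy\le C\eta^2(1+\eta)e^{4\eta}\big(\varepsilon H^2+J^2/\varepsilon\big).$$

**Proof.** There are no real zeros, and $t\mapsto-t$ exchanges the half-planes and preserves (2.3). It therefore suffices to count the zeros $t_1,\dots,t_n$ with $-\eta\le\operatorname{Im}t_j<0$. Fix $\eta$ and put

$$\lambda=16(1+\eta),\qquad\Omega=\frac{\varepsilon}{4\lambda},\qquad\Xi=\Omega^{1/2}H+\Omega^{-1/2}J.$$

Replacing $L$ by a multiple multiplies $n$, $H^2$ and $J^2$ by the same integer. So we may assume $\Delta\le\Omega$.

A bounded periodic matrix function $G$ acts on $\ell^2(\Lambda;\mathbb C^d)$ by $(G\psi)(\xi)=\sum_\zeta G_\zeta\psi(\xi-\zeta)$. Fourier series turn this into multiplication by $G(t)$, so pointwise matrix inequalities give operator inequalities. Scalar functions of $\xi$ act by multiplication. An operator with entries $k(\xi,\xi')G_{\xi-\xi'}$ has squared Hilbert–Schmidt norm

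$$\frac L{2\pi}\sum_\zeta\|G_\zeta\|^2\;\Delta\sum_{\xi'}|k(\xi'+\zeta,\xi')|^2.\tag{2.4}$$

Below, $\sigma=\xi/\Omega$, $\sigma'=\xi'/\Omega$, $\zeta=\xi-\xi'$ and $\nu=\zeta/\Omega$. The use of exponential weights is in the spirit of Combes and Thomas [3].

*Step 1. Zeros give slowly decaying solutions.* Let $\mathcal S$ consist of the solutions of $(Y+iy)\psi=0$ that are sums of terms $e^{-it_j\xi}$ times a vector polynomial in $\xi$. For a matrix difference equation, each zero of the determinant contributes as many independent solutions as its multiplicity [5]. So $\dim\mathcal S=n$. The shift $U\psi=\psi(\cdot+\Delta)$ has eigenvalues $e^{-it_j\Delta}$ on $\mathcal S$, whence $|\det U|\ge e^{-\eta\Delta n}$.

Define

$$w(\xi)=\frac{e^{-\lambda|\xi|}}{\Omega(1+|\sigma|)^{3/2}},\qquad W(\xi)=\Delta\sum_{\xi'\le\xi}w(\xi'),\qquad\chi(\xi)=1+\tanh\sigma .$$

Write $\|\psi\|_w^2=\sum w|\psi|^2$, and similarly for $W$ and $\chi$. Elements of $\mathcal S$ decay exponentially at $+\infty$ and grow at most like a polynomial times $e^{\eta|\xi|}$ at $-\infty$. All the sums below therefore converge.

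We have $\|U\psi\|_W^2=\|\psi\|_W^2-\Delta\|\psi\|_w^2$. Let $\gamma_j>0$ be the eigenvalues of the form $\|\cdot\|_w^2$ relative to $\|\cdot\|_W^2$ on $\mathcal S$. Then

$$e^{-2\eta\Delta n}\le|\det U|^2=\prod_j(1-\Delta\gamma_j)\le e^{-\Delta\sum_j\gamma_j}.$$

Hence at least $n/2$ of the $\gamma_j$ are at most $4\eta$. Moreover, $W\le C\chi$ for $\xi\ge0$, and $W\le2w/\lambda\le w/(8\eta)$ for $\xi\le0$. Consequently

$$\|\psi\|_w^2\le C\eta\|\psi\|_\chi^2\quad\text{on a subspace of }\mathcal S\text{ of dimension at least }n/2.\tag{2.5}$$

Call a quadratic form *admissible* if it equals $\langle w^{1/2}\psi,\mathcal Hw^{1/2}\psi\rangle$, where $\mathcal H$ is Hermitian, does not depend on $y$, and satisfies $\|\mathcal H\|_{HS}\le Ce^{2\eta}\Xi$. The symbol $\mathcal A$ denotes such a form and may change from line to line. Steps 2–4 prove that

$$y\|\psi\|_\chi^2\le\mathcal A\qquad(\psi\in\mathcal S).\tag{2.6}$$

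*Step 2. A flux identity.* Put

$$\phi_1=\operatorname{sech}\sigma,\qquad\phi_2=\tanh\sigma\operatorname{sech}\sigma,\qquad\phi_3=(2\phi_1^2-1)\phi_1.$$

As functions of $\xi$, these satisfy $\Omega\phi_1'=-\phi_2$ and $\Omega\phi_2'=\phi_3$.

The imaginary part of $\langle\chi\psi,(Y+iy)\psi\rangle=0$ gives $2y\|\psi\|_\chi^2=\langle\psi,i(\chi Y-Y\chi)\psi\rangle$. Since $\chi(\xi)-\chi(\xi')=\sinh\nu\;\phi_1(\xi)\phi_1(\xi')$, we get

$$2y\|\psi\|_\chi^2=\Omega^{-1}\langle\phi_1\psi,\dot Y\phi_1\psi\rangle+\langle\psi,\mathcal R\psi\rangle,\tag{2.7}$$

where $\mathcal R$ has entries $i(\sinh\nu-\nu)\phi_1(\xi)\phi_1(\xi')Y_\zeta$.

Let $\varrho$ be the distance from $0$ to the interval with endpoints $\sigma'$ and $\sigma$. Then $|\sigma|+|\sigma'|=|\nu|+2\varrho$. Using $\lambda\Omega\le1/4$, we obtain

$$\frac{(\sinh\nu-\nu)^2\phi_1(\xi)^2\phi_1(\xi')^2}{w(\xi)w(\xi')}\le C\Omega^2e^{\lambda|\zeta|}\min\{\nu^6,1\}(1+|\nu|)^3e^{-\varrho}.$$

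For fixed $\zeta$ we have $\Delta\sum_{\xi'}e^{-\varrho}\le C\Omega(1+|\nu|)$. So, for $|\zeta|\le1/4$, the sum of the left side times $\Delta$ is at most $Ce^{4\eta}\zeta^4/\Omega$. By (2.3) and (2.4), the last term of (2.7) is admissible.

*Step 3. Bounding the velocity by the negative part.* Put $Q=Y_-$ and, with matrix absolute values,

$$E_u(t)=|Y_+(t+u)-Y_+(t)|+|Y(t+u)-Y(t)-u\dot Y(t)|.$$

From $Q=Y_+-Y$ and (2.3) we get

$$0\preceq Q(\cdot+u)\preceq Q-u\dot Y+E_u,\qquad\|E_{u/\Omega}\|_{L^2}\le C(1+u^2)\Omega^{-3/2}\Xi.\tag{2.8}$$

Let $K\ge1$ be an absolute constant, fixed in Step 4, and put $E=E_{K/\Omega}+E_{-K/\Omega}$. Then

$$\pm(K/\Omega)\dot Y\preceq Q+E,\qquad Q(\cdot+u/\Omega)\preceq(1+|u|)Q+|u|E+E_{u/\Omega}.\tag{2.9}$$

Since $\phi_j^2/w\le C\Omega e^{-|\sigma|}$, formula (2.4) shows that

$$\langle\phi_j\psi,G\phi_j\psi\rangle\text{ is admissible if }G=G^*\text{ and }\|G\|_{L^2}\le C\Omega^{-3/2}\Xi,\tag{2.10}$$

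provided $G$ does not depend on $y$. Put $q_j=\langle\phi_j\psi,Q\phi_j\psi\rangle$. By (2.7), (2.9) and (2.10), we have $2y\|\psi\|_\chi^2\le q_1+\mathcal A$. It remains to prove $q_1\le\mathcal A$.

*Step 4. Absorbing the negative part.* For $j=1,2$, the equation for $\psi$ gives

$$(Y+iy)\phi_j\psi=i\dot Y\phi_j'\psi+\mathcal R_j\psi,$$

where $\mathcal R_j$ has entries $-[\phi_j(\xi)-\phi_j(\xi')-\zeta\phi_j'(\xi')]Y_\zeta$. The bracket has modulus at most

$$C\nu^2e^{-|\sigma'|}+C\,\mathbf 1_{|\nu|>1}\,e^{-|\sigma'+\nu|}.$$

Its square divided by $w(\xi')$, summed over $\xi'$ and multiplied by $\Delta$, is at most $C\Omega^2\nu^4e^{\lambda|\zeta|}$. Hence $\|\mathcal R_jw^{-1/2}\|_{HS}\le Ce^{2\eta}J/\Omega$. Also $\sup|\phi_j|w^{-1/2}\le C\Omega^{1/2}$.

Let $\Pi(t)$ project onto the negative spectral subspace of $Y(t)$, so that $Q=-\Pi Y=\Pi Q\Pi$. The last two bounds show that $\operatorname{Re}\langle\Pi\phi_j\psi,\mathcal R_j\psi\rangle$ is admissible. Therefore

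$$q_j=-\operatorname{Re}\langle\Pi\phi_j\psi,(Y+iy)\phi_j\psi\rangle\le\Omega^{-1}|\langle\Pi\phi_j\psi,\dot Y\phi_{j+1}\psi\rangle|+\mathcal A\le\frac{q_j+q_{j+1}}{2K}+\mathcal A.$$

The last step uses Cauchy–Schwarz with the first inequality of (2.9), followed by (2.10) for $E$ and $\Pi E\Pi$. It follows that $q_1\le K^{-2}q_3+\mathcal A$.

Since $\operatorname{sech}^2$ is a Schwartz function, $2\phi_1^2-1=\int e^{-i\xi u/\Omega}\,d\varpi(u)$ for a fixed signed measure $\varpi$ with $\int(1+u^2)\,d|\varpi|<\infty$. Multiplication by $e^{-i\xi u/\Omega}$ is a translation in $t$. Cauchy–Schwarz and (2.8)–(2.10) give

$$q_3\le|\varpi|(\mathbb R)\int\langle\phi_1\psi,Q(\cdot+u/\Omega)\phi_1\psi\rangle\,d|\varpi|(u)\le C_*q_1+\mathcal A,$$

where $C_*$ depends only on $\varpi$. Choose $K^2\ge2C_*$. Then $q_1\le q_1/2+\mathcal A$, and (2.6) follows.

*Step 5. Counting.* By (2.5), (2.6) and the min–max principle, the operator $\mathcal H$ of (2.6) has at least $n/2$ eigenvalues that are at least $y/(C\eta)$. Since $\mathcal H$ does not depend on $y$,

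$$\int_0^\infty y\,n\,dy\le C\eta^2\|\mathcal H\|_{HS}^2\le C\eta^2e^{4\eta}\Xi^2.$$

Finally, $\Xi^2\le C(1+\eta)(\varepsilon H^2+J^2/\varepsilon)$. □

We can now prove the trace inequality.

**Theorem 2.1.** *There is an absolute constant $C_0\ge1$ with the following property. Let $X_0,\dots,X_L$ be Hermitian matrices of any common size, and form $h_k$ and $\tau_k$ with $f=\varphi$. Then, for $0<\varepsilon\le1$,*

$$\Big|\sum_{k=1}^L\tau_k\Big|\le C_0\varepsilon\sum_{k=1}^Lh_k+\frac{C_0}\varepsilon\Big(\sum_{k=1}^{L-1}\|X_{k+1}-2X_k+X_{k-1}\|^2+\|X_1-X_0\|^2+\|X_L-X_{L-1}\|^2\Big).$$

**Proof.** Return from $X_L$ to $X_0$ in $j$ equal steps and let $j\to\infty$. The added terms $h_k$ and $\tau_k$ sum to $O(1/j)$, and the two new nonzero second differences produce the boundary terms. So it suffices to treat periodic sequences, without boundary terms.

Call the period $L$, sum over one period, and put

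$$H^2=\sum h_k,\qquad J_0^2=\sum\|X_{k+1}-2X_k+X_{k-1}\|^2,\qquad V_k=\tfrac12(X_{k+1}-X_{k-1}).$$

Then $\sum\tau_k=-\sum\langle(X_k)_+,V_k\rangle$. Write $\approx$ for equality up to $C(\varepsilon H^2+J_0^2/\varepsilon)$.

Expand $X_k=\sum_{-\pi<\zeta\le\pi}\widehat X_\zeta e^{i\zeta k}$, and let $Y(t)=\sum_{|\zeta|\le1/4}\widehat X_\zeta e^{i\zeta t}$. Let $\bar X(t)$ be the piecewise linear interpolant of $X_k$. Parseval's identity and the error bound for linear interpolation give

$$\|\ddot Y\|_{L^2}^2+\sum\|X_k-Y(k)\|^2+\|\bar X-Y\|_{L^2}^2\le CJ_0^2.$$

By (1.3), $\|\frac d{dt}\bar X_+\|^2\le\langle\frac d{dt}\bar X_+,\frac d{dt}\bar X\rangle$ almost everywhere, and the right side integrates to $H^2$. Hence (2.3) holds with $J=CJ_0$.

Lemma 2.2(1) gives $\sum S(X_k,V_k)\le4H^2+J_0^2$. We claim that

$$\sum\langle(X_k)_+,V_k\rangle\approx\sum\langle Y_+(k),V_k\rangle\approx\sum\langle Y_+(k),\dot Y(k)\rangle=:\Sigma.$$

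The first relation is Lemma 2.2(2). For the second, the Fourier coefficients of $V_k-\dot Y(k)$ have norm at most $C|e^{i\zeta}-1|^3\|\widehat X_\zeta\|$. By Parseval's identity and (1.3), the error is at most

$$CJ_0\Big(\sum\|Y_+(k)-Y_+(k-1)\|^2\Big)^{1/2}\le CJ_0(H+J_0).$$

It remains to bound $\Sigma$. The trigonometric polynomials $\operatorname{tr}\dot Y$ and $\operatorname{tr}Y\dot Y$ have mean zero and frequencies at most $1/2$, so their sums over $k$ vanish. For real $x$,

$$x_+=\frac x2+\frac1\pi\int_0^\infty\Big(1+y\operatorname{Im}\frac1{x+iy}\Big)dy.$$

With $P_y(t)=\det(Y(t)+iyI)$, this yields

$$\Sigma=\frac1\pi\int_0^\infty y\,\operatorname{Im}\sum_k\frac{P_y'(k)}{P_y(k)}\,dy.$$

Factor $P_y=\mathrm{const}\cdot z^{-a}\prod_j(z-z_j)$, where $z=e^{2\pi it/L}$ and $z_j=e^{2\pi it_j/L}\neq0$. For real $t$, the eigenvalues of $Y(t)+iyI$ lie in the upper half-plane. So $P_y$ has winding number zero, and $a$ is the number of $z_j$ inside the unit circle. Summation over the $L$-th roots of unity gives

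$$\Big|\sum_k\frac{P_y'(k)}{P_y(k)}\Big|=2\pi\Big|\sum_j\frac1{1-z_j^L}-a\Big|\le2\pi\sum_j\frac1{e^{2\pi|\operatorname{Im}t_j|}-1}=\pi^2\int_0^\infty\frac{n(y,\eta)}{\sinh^2\pi\eta}\,d\eta.$$

Lemma 2.3 now implies $\Sigma\approx0$, because $\int_0^\infty\eta^2(1+\eta)e^{4\eta}\sinh^{-2}(\pi\eta)\,d\eta$ is finite. □

The matrix structure is essential here. Consider the projection onto the regular $L$-gon with vertices $e^{2\pi ik/L}$, as in [6], and the points $X_k=(1+e^{i\pi/L})e^{2\pi ik/L}$. Over one period, $|\sum\tau_k|$ and $H^2$ both have order $L^{-1}$, while $J_0^2$ has order $L^{-3}$. So the inequality fails for general convex sets.

**Theorem 2.2.** *Assume* (H), *and let $C_1=16C_0$. Suppose that $0<r\le2\omega$ and*

$$s\le C_1^{-2},\qquad0<\delta\le\tfrac14,\qquad\delta\ge2s\big(C_1\sqrt s-\theta\big).\tag{2.11}$$

*Then* (1.1) *has a unique solution $x^*$. With $T=C(1/\delta+\delta/\mu)$, Method 2.1 satisfies*

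$$\|x_k-x^*\|_M^2\le\frac{3T}\mu\Big(1-\frac1T\Big)^{k-1}\big(\|x_0-x^*\|_M^2+\|x_1-x^*\|_M^2\big)$$

*for all initial vectors and all $k\ge1$.*

**Proof.** Each factor space has a linear isometry $\iota_i$ into a space of Hermitian matrices such that $\iota_i(x_+)=\iota_i(x)_+$. This is clear for half-lines and semidefinite cones. For a second-order cone take $\iota(t,\bar x)=d^{-1/2}(tI+\sum_j\bar x_j\Gamma_j)$, where the $\Gamma_j$ are anticommuting traceless Hermitian involutions of size $d$. The positive part of this matrix lies in the range of $\iota$, and the matrix is positive semidefinite exactly when $t\ge\|\bar x\|_2$.

Let $x^{[i]}$ be the $i$-th block of $x$, and put

$$f(x)=\omega^2\Big[\tfrac12x^{\rm T}(A-|B|)x-b^{\rm T}x+\sum_i2|\beta_i|\,\varphi\big(-\operatorname{sgn}(\beta_i)\,\iota_i(x^{[i]})\big)\Big].$$

Throughout this proof we use the inner product $u^{\rm T}Mv$. Then $f$ is $\mu$-strongly convex, its gradient is $s$-Lipschitz, and $g_k=\nabla f(x_k)$. Its minimizer $x^*$ is the unique solution of (1.1). Subtract a constant so that $f(x^*)=0$.

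Denote

$$e_k=x_k-x^*,\quad v_k=x_k-x_{k-1},\quad a_k=v_{k+1}-v_k,\quad d_k=g_k-g_{k-1},\quad u_k=\delta v_k+\theta d_k.$$

Then (2.1) reads $a_k=-g_k-u_k$. Smoothness and convexity give

$$\|d_k\|^2\le sh_k,\qquad h_k\le s\|v_k\|^2,\qquad\|g_k\|^2\le2sf(x_k)\le2s\langle e_k,g_k\rangle.$$

Apply Theorem 2.1 to each block with $\varepsilon=\sqrt s$, and add the results with weights $2\omega^2|\beta_i|$. Since $2\omega^2|B|\preceq sM$, we obtain for $1\le j<L$

$$\sum_{k=j}^L\tau_k\le\gamma\Big(\sum_{k=j}^Lh_k+\sum_{k=j}^{L-1}\|a_k\|^2+\|v_j\|^2+\|v_L\|^2\Big),\qquad\gamma=C_0\sqrt s\le\tfrac1{16}.\tag{2.12}$$

We combine three quantities. The first is a modified energy of Verlet type; compare [9]. With $W_k=\langle e_k,g_k\rangle-f(x_k)\in[0,\frac s2\|e_k\|^2]$, let

$$E_k=\tfrac12\|v_k\|^2+f(x_k)-\tfrac12\langle g_k,v_k\rangle,\qquad G_k=\langle g_{k-1},v_k\rangle,$$
$$I_k=\langle e_{k-1},v_k\rangle+\tfrac\delta2\|e_{k-1}\|^2+\theta W_{k-1}.$$

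Note that $W_k-W_{k-1}=\langle e_k,d_k\rangle-D_k$, where $D_k=f(x_k)-f(x_{k-1})-\langle g_{k-1},v_k\rangle\in[0,h_k]$. Direct expansion gives

$$\begin{aligned}E_{k+1}-E_k&=\tau_{k+1}-\delta\|v_k\|^2-\theta h_k-\tfrac12\langle u_k,a_k\rangle,\\ G_{k+1}-G_k&=h_k-\|a_k\|^2-\langle u_k,a_k\rangle,\\ I_{k+1}-I_k&=(1-\tfrac\delta2)\|v_k\|^2-\langle e_k,g_k\rangle-\theta D_k.\end{aligned}$$

Since $|\theta|\le1$,

$$|\langle u_k,a_k\rangle|\le\tfrac\delta4\|v_k\|^2+\delta\|a_k\|^2+\tfrac{\sqrt s}2(h_k+\|a_k\|^2).$$

Put $\lambda=\delta+\gamma+\sqrt s\le1/2$, and define

$$\mathcal L_k=E_k+\lambda G_k+\tfrac\delta8I_k,\qquad\mathcal D_k=\|v_k\|^2+\langle e_k,g_k\rangle.$$

The preceding relations and (2.11) give

$$\begin{aligned}&\mathcal L_{k+1}-\mathcal L_k-\tau_{k+1}+\gamma(h_k+\|a_k\|^2)\\ &\quad\le-\tfrac{3\delta}4\|v_k\|^2+(\delta+C_1\sqrt s-\theta)h_k+\tfrac\delta8\big((1+s)\|v_k\|^2-\langle e_k,g_k\rangle\big)\le-\tfrac\delta{16}\mathcal D_k.\end{aligned}$$

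Summing over $j\le k<L$ and using (2.12), we get

$$\mathcal L_L+\frac\delta{16}\sum_{k=j}^{L-1}\mathcal D_k\le\mathcal L_j+\|v_j\|^2+\tfrac18\|v_L\|^2.\tag{2.13}$$

Next we bound $\mathcal L_k$ on both sides. Since $G_k=\langle g_k,v_k\rangle-h_k$ and $\frac12\|g_k\|\|v_k\|\le f(x_k)+\frac s8\|v_k\|^2$, we have $E_k+\lambda G_k\ge(\frac12-s)\|v_k\|^2$. Condition (2.11) implies $\theta s\ge-\delta/2$, so

$$I_k\ge\langle e_{k-1},v_k\rangle+\tfrac\delta4\|e_{k-1}\|^2\ge-\|v_k\|^2/\delta.$$

Thus $\mathcal L_k\ge\frac14\|v_k\|^2$. In the other direction, $W_{k-1}\le\langle e_k,g_k\rangle+s\|e_k\|\|v_k\|+s\|v_k\|^2$, and therefore

$$\mathcal L_k\le C(\mathcal D_k+\delta^2\|e_k\|^2)\le C(1+\delta^2/\mu)\mathcal D_k.$$

Now (2.13) gives $\sum_{k\ge j}\mathcal D_k\le T\mathcal D_j$ for every $j\ge1$. These tail sums therefore shrink by the factor $1-1/T$ at each step, so $\mathcal D_k\le T(1-1/T)^{k-1}\mathcal D_1$. To finish, use $\mu\|e_k\|^2\le\mathcal D_k$ and $\mathcal D_1\le3(\|e_0\|^2+\|e_1\|^2)$. □

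We turn to necessary conditions. As in [4,6], the obstruction is a periodic orbit. Here it must be produced by a single absolute value.

**Lemma 2.4.** *Let $g(x)=s+sx$ for $x\le0$ and $g(x)=s+\mu x$ for $x\ge0$. There is an absolute constant $c_*>0$ such that* (2.1), *with $g_k=g(x_k)$, has a nonconstant periodic solution whenever*

$$0<s\le4,\qquad0\le\mu\le c_*s^2,\qquad|\delta|+|\theta|s\le c_*s^{3/2}.$$

**Proof.** Write $s=4\sin^2\vartheta$ with $0<\vartheta\le\pi/2$, and first let $\mu=\delta=\theta=0$. Take integers $p,q\ge1$ with $p\vartheta<\pi$. Form a periodic sequence from two alternating blocks:

$$-1-\frac{q\sin\vartheta}{\sin p\vartheta}\cos2j\vartheta\quad\Big(j=-\tfrac{p-1}2,\dots,\tfrac{p-1}2\Big),\qquad a-\frac{sj^2}2\quad\Big(j=-\tfrac{q-1}2,\dots,\tfrac{q-1}2\Big).$$

The first block solves the recurrence valid for $x\le0$, and the second solves the one valid for $x\ge0$. Extending either formula by one index changes its end value by $sq/2$, upward for the first block and downward for the second. Hence one choice of $a$ makes each extension equal to the end value of the other block.

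The largest entry of the first block is $-\frac{sq}4(1+\xi)$, and the smallest entry of the second is $\frac{sq}4(1-\xi)$, where

$$\xi=\frac1{q\sin^2\vartheta}+\cot\vartheta\cot p\vartheta.$$

So if $|\xi|<1$, the sequence $x$ is a periodic orbit with no zero entry.

Let $\sigma_k=s$ on the first block and $\sigma_k=0$ on the second. On periodic sequences define $(\mathcal Mz)_k=z_{k+1}-(2-\sigma_k)z_k+z_{k-1}$. Multiplying the transfer matrices of the two blocks shows that the transfer matrix $\Phi$ over one period satisfies

$$\det(I-\Phi)=2-\operatorname{tr}\Phi=4\sin^2p\vartheta\,(1+q\tan\vartheta\cot p\vartheta)=4\sin^2p\vartheta\,\tan^2\vartheta\,(q\xi-1).\tag{2.14}$$

For $p=1$ the value is $s(1+q)$, also at $\vartheta=\pi/2$.

*Case A: $\vartheta\le\vartheta_0$, a small absolute constant.* Take $p=\lceil2\pi/(3\vartheta)\rceil$. Values $\xi\in[0,1]$ correspond to $q\sim\sqrt3/\vartheta$, and there consecutive integers $q$ change $\xi$ by $1/3+o(1)$. So we can choose $q$ with $1/4\le\xi\le3/4$. Then

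$$c\vartheta\le|x_k|\le C,\qquad|x_k-x_{k-1}|\le C\vartheta,\qquad\det(I-\Phi)\ge c\vartheta.$$

In the coordinates $(z_k,(z_k-z_{k-1})/\vartheta)$, each transfer matrix is $I+O(\vartheta)$. Their products within one period are therefore bounded, and $\|(I-\Phi)^{-1}\|\le C/\vartheta$. A forcing term of size one contributes $O(1/\vartheta)$ at each of $O(1/\vartheta)$ steps. Thus $\|\mathcal M^{-1}\|_\infty\le C\vartheta^{-3}$.

Now restore $\mu,\delta,\theta$, keeping the sign pattern fixed. The equation for $x+z$ is $\mathcal Mz=-\mathcal P(x+z)$, where

$$(\mathcal Pz)_k=\delta(z_k-z_{k-1})+(\tilde\sigma_k-\sigma_k)z_k+\theta(\tilde\sigma_kz_k-\tilde\sigma_{k-1}z_{k-1}).$$

Here $\tilde\sigma_k$ equals $s$ on the first block and $\mu$ on the second. We have $\|\mathcal P\|_\infty\le Cc_*\vartheta^3$. Since $g$ is $s$-Lipschitz, we also have $\|\mathcal Px\|_\infty\le Cc_*\vartheta^4$. For small $c_*$, a Neumann series gives a solution with $\|z\|_\infty\le Cc_*\vartheta<\min_k|x_k|$. The signs are preserved, so $x+z$ is the required orbit.

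*Case B: $\vartheta_0\le\vartheta\le\pi/2$.* Choose $p$ with $p\vartheta\le\pi/2<(p+1)\vartheta$. Then $0\le\cot\vartheta\cot p\vartheta<1$, so $0<\xi<1$ for large $q$. Also (2.14) is positive, so $\mathcal M$ is invertible. The orbit therefore persists under small changes of $(s,\mu,\delta,\theta)$. Compactness of $[\vartheta_0,\pi/2]$ gives a uniform $c_*$. □

We say that the method *has convergence factor* $\rho<1$ if for each $b$ there is a number $\Gamma$ such that

$$\|x_k-x^*\|\le\Gamma\rho^k(\|x_0-x^*\|+\|x_1-x^*\|)$$

for all $k$ and all initial vectors. For $\kappa>1$, consider the scalar equation

$$\frac{\kappa+1}{\kappa-1}\,x-|x|=b.\tag{2.15}$$

It satisfies (H) and has condition number $\kappa$ for every $M>0$.

**Theorem 2.3.** *Let $M\ne0$ and $\omega,r>0$. If Method 2.1 has convergence factor $\rho<1$ on* (2.15), *then $M>0$ and*

$$s<4,\qquad\delta>-\theta s,\qquad1-\rho\le\sqrt\mu,\qquad(1-\rho)\delta\le2\mu.\tag{2.16}$$

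*If moreover $\kappa s\ge1/c_*$, then*

$$\max\{\delta,\theta s\}\ge\tfrac12c_*s^{3/2}.\tag{2.17}$$

**Proof.** By the choice of $b$, the solution may be placed on either side of $0$. Orbits that start close enough to it stay on that side. Hence, for both slopes $\sigma\in\{\mu,s\}$, the roots $z_1,z_2$ of

$$z^2-\big(2-\delta-(1+\theta)\sigma\big)z+1-\delta-\theta\sigma$$

have modulus at most $\rho$. These roots satisfy

$$(1-z_1)(1-z_2)=\sigma,\qquad1-z_1z_2=\delta+\theta\sigma,\qquad\frac1{1-z_1}+\frac1{1-z_2}=\frac\delta\sigma+1+\theta.$$

The first identity forces positive slopes, so $M>0$. Since $1+\theta>0$, the three identities give (2.16).

If $\kappa s\ge1/c_*$, then $\mu\le c_*s^2$. For a suitable $b$, the function $g$ is the one in Lemma 2.4. By Lemma 2.1, a nonconstant periodic solution would contradict convergence. So $|\delta|+|\theta|s>c_*s^{3/2}$. Because $\delta+\theta s>0$, the left side is at most $2\max\{\delta,\theta s\}$. □

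For $\delta>0$, the last condition of (2.11) holds whenever

$$\delta\ge-4\theta s\quad\text{and}\quad\max\{\delta,\theta s\}\ge4C_1s^{3/2}.$$

So the sufficient and the necessary conditions differ only by absolute constants in the range $|\theta|\le1$, $0<\delta\le1/4$, $1/(c_*\kappa)\le s\le C_1^{-2}$. Optimizing the parameters gives the main result.

**Theorem 2.4.** *Let $\kappa>1$ and $-1<\theta\le1$, and let $\mathcal T$ be given by* (1.2).

(1) *Suppose that $A,B,M_0$ satisfy* (H) *with condition number $\kappa$. There are $t,\omega>0$, depending only on $\theta$ and the values $m,\ell$ for $M_0$, such that Method 2.1 with $M=tM_0$ and $r=(1+\theta)\omega$ has convergence factor $1-c/\mathcal T$. For $0<\epsilon\le1/2$, it reduces the $M$-norm error to $\epsilon$ times that of $(x_0,x_1)$ within $C\mathcal T\log(\kappa/\epsilon)$ steps.*

(2) *On* (2.15), *for any $M\ne0$, $\omega>0$ and $r=(1+\theta)\omega$, every convergence factor satisfies $\rho\ge1-C/\mathcal T$.*

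**Proof.** (1) Put $\hat\theta=\max\{|\theta|,\kappa^{-1/4}\}$ and choose

$$s=\frac{\hat\theta^2}{C_1^2},\qquad\delta=\begin{cases}\sqrt{s/\kappa},&\theta\ge\kappa^{-1/4},\\4\hat\theta s,&\text{otherwise},\end{cases}\qquad\omega=\frac{1+\sqrt{1-(1+\theta)\delta}}{1+\theta}.$$

Then $\omega(2-r)=\delta$. Choose $t$ so that $\omega^2\ell=s$ for $M=tM_0$. Condition (2.11) holds, and

$$\frac1\delta+\frac\delta\mu\le C\mathcal T,\qquad\frac T\mu\le C\kappa^{5/2}.$$

The claim follows from Theorem 2.2.

(2) If $\theta<-\kappa^{-1/4}$, then (2.16) gives $1-\rho\le2\mu/\delta<2/(|\theta|\kappa)$.

Otherwise $\mathcal T\le\kappa^{3/4}$, and also $\mathcal T\le\sqrt\kappa/\theta$ when $\theta>0$. Theorem 2.3 leaves three possibilities.

- If $\kappa s<1/c_*$, then $1-\rho\le\sqrt{s/\kappa}\le C/\kappa$.
- If $\delta\ge c_*s^{3/2}/2$, then $(1-\rho)^2\le2\mu^{3/2}/\delta\le C\kappa^{-3/2}$.
- If $\theta s\ge c_*s^{3/2}/2$, then $1-\rho\le\sqrt{s/\kappa}\le C\theta/\sqrt\kappa$.

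In each case $1-\rho\le C/\mathcal T$. □

**Corollary 2.1.** *Fix $r/\omega\in(0,2]$, and tune $\omega$ and the scale of $M$. Over the problems satisfying* (H), *the best worst-case value of $1/(1-\rho)$ has the following order as $\kappa\to\infty$:*

$$\sqrt\kappa\ \text{ if }r>\omega,\qquad\kappa^{3/4}\ \text{ if }r=\omega,\qquad\kappa\ \text{ if }r<\omega.$$

*By* (2.16), *no positive parameters give a worst-case factor below $1-2/\sqrt\kappa$.*

## 3. Examples

**Example 3.1** (Absolute value equation). Let $B=I$, and let $A$ be symmetric positive definite with $\nu=\|A^{-1}\|_2<1$. The choice $M=tA$ gives $\kappa=(1+\nu)/(1-\nu)$. A step needs one solve with $A$, as in the Picard iteration, whose standard contraction factor is $\nu$. For any fixed ratio $r/\omega\in(1,2]$, Theorem 2.4 gives $O((1-\nu)^{-1/2})$ steps per digit.

**Example 3.2** (Linear complementarity problem). Let $\widetilde A$ be symmetric positive definite. We seek $v\in\mathcal C$ such that $\widetilde Av+q\in\mathcal C$ and $v^{\rm T}(\widetilde Av+q)=0$. Put $\sigma=2\lambda_{\max}(\widetilde A)$. The modulus substitution $v=|x|+x$ of [1] gives (1.1) with

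$$A=\sigma I+\widetilde A,\qquad B=\sigma I-\widetilde A,\qquad b=-q.$$

Take $M=tI$. Multiplying $A$, $B$, $M$ and $b$ on the left by $B^{-1}$ does not change (2.1). The new triple $(B^{-1}A,I,tB^{-1})$ satisfies (H), with

$$\kappa=2\lambda_{\max}(\widetilde A)/\lambda_{\min}(\widetilde A).$$

So Theorem 2.4(1) applies to this iteration, which requires no linear solves. It covers semidefinite complementarity problems with constants independent of the matrix size.

**Example 3.3** (Semidefinite penalties). Let $\mathcal F$ be a linear map into the Hermitian matrices, and consider

$$F(x)=\tfrac12x^{\rm T}Qx-b^{\rm T}x+\tfrac12\|(\mathcal Fx+F_0)_+\|^2,\qquad0\prec mI\preceq Q,\quad Q+\mathcal F^*\mathcal F\preceq\ell I.$$

Such functions arise in penalty and augmented Lagrangian methods. The proof of Theorem 2.2 uses only smoothness, strong convexity and (2.12), and Theorem 2.1 gives (2.12) here as well. The upper bounds (1.2) therefore hold for (2.1) applied to $F$, with $\kappa=\ell/m$. In particular, with tuned step size and momentum, any fixed gradient correction $\theta\in(0,1]$ gives global square-root acceleration, independently of the dimension.

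## 4. Conclusions

Under (H), and for $0<r\le2\omega$, we have determined the best worst-case rate of the AOR-like matrix splitting method up to absolute constants. The second parameter changes the order of convergence, and the transition occurs where $|r/\omega-1|$ has order $\kappa^{-1/4}$. The upper bounds hold uniformly on orthants, second-order cones and semidefinite cones, although the trace inequality behind them fails for general convex sets.

We have not computed $C_0$, so the parameters in Theorem 2.4 are specified only up to this constant, and no numerical experiments are reported. The lower bounds concern the worst initial vectors and right-hand side. Nonsymmetric splitting matrices, such as the Gauss–Seidel splitting tested in [14], are not covered.
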